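\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{test}{Termination Test}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\taum}{\tau_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Restore}{Restore}

\title{Complexity of a parameter-free inexact stochastic SQP algorithm
for equality and inequality constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth nonconvex problems whose objective is an expectation and whose
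constraints are deterministic equalities, inequalities or conic inclusions. For
equality constraints and noise of bounded variance, O'Neill and Tang showed that
a two-stepsize sequential quadratic programming (SQP) method reaches
infeasibility measure $\epsilon_c$ and first-order measure $\epsilon_L$ in
$\cO(\epsilon_c^{-2}+\epsilon_L^{-4})$ iterations. Their theorem requires a
stepsize tuned to the problem and a merit parameter bounded away from zero. We
give a method that is told no constant of the problem or of the noise. Under the
merit parameter condition, it attains
$\cO(\epsilon_c^{-2}+\epsilon_L^{-(3p-2)/(p-1)})$ for general constraints
whenever the noise has a bounded moment of some unknown order $p\in(1,2]$. No
logarithmic factor is lost. The infeasibility guarantee holds on every run, and
the first-order guarantee holds with high probability. With the same inputs, the
term $\epsilon_c^{-2}$ drops to $\log^2(1/\epsilon_c)$ under LICQ, and both
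tolerances are still reached when neither condition holds. Subproblems may be
solved inexactly with no lower bound on the singular values of the Jacobian.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:prob}
 \min_{x\in X}\ f(x)=\bE[F(x,\xi)]\quad\text{s.t.}\quad c(x)\in\cC ,
\end{equation}
where $X\subseteq\bR^n$ and $\cC\subseteq\bR^m$ are nonempty closed convex sets.
The map $c:\bR^n\to\bR^m$ and its Jacobian can be evaluated exactly, whereas
$\nabla f$ can only be estimated. Equality constrained optimization is the case
$X=\bR^n$, $\cC=\{0\}$. Models in power systems, optimal control and
physics-informed learning usually combine such equations with operating limits,
and little is known in advance about their gradient noise.

Algorithms for \eqref{eq:prob} either penalize the constraints \cite{CGR,LMX} or
linearize them, as stochastic SQP methods do \cite{BCRZ,CRZ,ON}. Most analyses
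use the linear independence constraint qualification (LICQ) or an error bound.
The Byrd--Omojokun decomposition into normal and tangential steps \cite{Omo}
allows rank-deficient Jacobians \cite{BCOR}, and O'Neill and Tang \cite{OT}
proved complexity bounds for it. Their main theorem gives
$\bE\|J^Tc\|\le\epsilon_c$ and $\bE\|\nabla f+J^Ty\|\le\epsilon_L$ after
$\cO(\epsilon_c^{-2}+\taum^{-2}\epsilon_L^{-4})$ iterations, where $\taum>0$ is
an assumed lower bound on a merit parameter. The theorem needs bounded variance,
and its stepsize depends on the Lipschitz constants. Its inexact version needs a
lower bound on the nonzero singular values of the Jacobian. No first-order bound
is given when $\taum$ fails to exist, and inequality constraints are left as an
open problem.

Some of these restrictions have been lifted separately. Under LICQ, adaptive
stepsizes remove the tuning at a logarithmic cost \cite{ON}. Gratton and Toint
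\cite{GT} treat inequalities, with an analysis based on full-rank Jacobians. The
penalty methods of \cite{CGR,LMX} use no problem constants, but assume an error
bound and bounded variance, and lose logarithmic factors. Heavy-tailed noise is
treated asymptotically in \cite{WFN}, and for expectation constraints in
\cite{TRIP}. Without any regularity, one can apply simple bilevel methods
\cite{Cao,Cortild} with lower-level objective $\frac12\|c\|^2$. For
$\epsilon_c=\epsilon_L=\epsilon$, this takes $\cO(\epsilon^{-8})$ stochastic
gradients \cite{Cortild}. A bound of $\cO(\epsilon^{-6})$ is known under
mean-square smoothness; see \cite[\S1.2]{CGR}. Both of these results also allow
noise in the constraints.

For unconstrained problems with a bounded $p$-th noise moment, the optimal
complexity is $\epsilon^{-(3p-2)/(p-1)}$ \cite{Arj,LZ,Zhang}. The normalized
methods of \cite{HFH,LZ} need $p$ to attain it. Two recent papers dispense with
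$p$, one given a bound on the initial gap \cite{AVR} and one up to logarithmic
factors \cite{Boost}. Constraints add a further difficulty. The unknown merit
parameter is no longer a constant factor, since it changes the number of steps
by a power of the tolerance. Moreover, normal steps can carry the iterate far
from the point where the gradient was last estimated. A method that is not
making progress must therefore find out whether it needs more steps, larger
batches or more frequent batches.

\subsection{Contributions}

We propose an audited two-stepsize SQP method (ATSQP). It checks a small random
fraction of its steps against accurate gradient estimates, and uses the outcome
to choose among these three remedies. We charge one unit of cost for each
stochastic gradient and one for each normal or tangential step, so an iteration
of \cite{OT} costs three units. Put $q=p/(p-1)$. Then $2+q=(3p-2)/(p-1)$, and
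bounded variance corresponds to $q=2$. One choice of inputs gives all of the
following bounds for the general problem \eqref{eq:prob}.

\begin{itemize}
\item \textbf{With a merit parameter bound:} The cost is
$\cO(\epsilon_c^{-2}+\epsilon_L^{-2-q})$. This extends the main theorem of
\cite{OT} to inequality constraints, unknown constants and an unknown tail
index, with no loss in either tolerance. For equal tolerances, the factor
$\taum^{-2}$ can also be replaced by $\taum^{-1}+\log^2(1/\epsilon)$.
\item \textbf{With LICQ:} The cost is
$\cO(\log^2(1/\epsilon_c)+\epsilon_L^{-2-q})$.
\item \textbf{With neither:} Both tolerances are reached at the same point. For
equal tolerances the cost is $\cO(\epsilon^{-3-q})$.
\end{itemize}

These are consequences of Theorem~\ref{thm:main}, which requires no moment of
order above one, no unbiasedness and no independence. The results hold with
inexact subproblem solutions and indefinite Hessian models. To our knowledge,
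no earlier method for nonlinear constraints attains the exponent $2+q$ without
knowing $p$, even under LICQ. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|l|}
\hline
Algorithm & Condition & Moment & Tuned & Cost of reaching both tolerances\\
\hline
ITSQP \cite{OT} & $\taum$ exists & $2$ & yes & $\cO(\epsilon_c^{-2}+\epsilon_L^{-4})$\\
ITSQP \cite{OT} & LICQ & $2$ & yes & $\cO(\epsilon_c^{-1}+\epsilon_L^{-4})$\\
ITSQP \cite{OT} & none & $2$ & yes & no bound\\
Penalty \cite{LMX} & error bound & $2$ & no & $\widetilde\cO(\epsilon^{-\max\{4,2\theta\}})$\\
SDBGD \cite{Cortild} & none & $2$ & yes & $\cO(\epsilon^{-8})$\\
\hline
ATSQP & $\taum$ exists & $p$ & no & $\cO(\epsilon_c^{-2}+\epsilon_L^{-2-q})$\\
(this paper) & LICQ & $p$ & no & $\cO(\log^2(1/\epsilon_c)+\epsilon_L^{-2-q})$\\
 & error bound & $p$ & no & $\cO(\epsilon^{-\max\{q+2,\,q+\theta,\,2\theta-1\}})$\\
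 & none & $p$ & no & $\cO(\epsilon^{-3-q})$\\
\hline
\end{tabular}
\caption{Complexity bounds. ``Tuned'' means that a parameter is restricted by
problem constants. Bounds in $\epsilon$ are for
$\epsilon_c=\epsilon_L=\epsilon$, and $\theta$ is the exponent in
Assumption~\ref{ass:eb}. Under LICQ or an error bound, infeasibility is measured
by the constraint violation. Otherwise it is measured by $\psi$ in
\eqref{eq:psi}.}
\label{tab}
\end{table}

Several ingredients are borrowed. The normal step and Lemma~\ref{lem:cauchy}
follow \cite{BCOR,OT}. Alternating restoration with tangential steps is the
pattern of inexact restoration \cite{MP}, and our first-order measure is a
primal-dual variant of those in \cite{CGT,MS}. The descent inequality for steps
of bounded length is as in \cite{CM}, and reusing a gradient over several steps
is as in gradient sliding \cite{Lan}. We also use the median of means
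\cite{HS,NY}, validation of a list of candidates \cite{AK,GL}, cumulative sum
tests \cite{Page}, test-driven batch growth \cite{BCNW} and stabilized
subproblems \cite{Wright}. The new element is the audit of
Algorithm~\ref{alg:trial}, together with its analysis in Lemma~\ref{lem:trial}.

\subsection{Organization}
Section~\ref{sec:alg} describes the setting and the method.
Section~\ref{sec:conv} proves a general bound and specializes it to three cases.
Section~\ref{sec:inexact} shows how to compute acceptable tangential steps, and
Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}
Norms are Euclidean or spectral, and $\Pi_S$ is the projection onto a closed
convex set $S$. We write $J(x)=\nabla c(x)^T$, $\bar c(x)=\Pi_\cC(c(x))$ and
$\varphi(x)=\|c(x)-\bar c(x)\|$. The argument $x$ is dropped when it is clear.
A power of two is a number $2^j$ with $j\in\mathbb Z$.

\section{Problem Statement and Algorithm Description}\label{sec:alg}

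The following assumption is in force throughout.

\begin{ass}\label{ass:smooth}
The functions $f$ and $c$ are continuously differentiable. A convex set
$\mathcal X\subseteq X$ contains every point that the steps described below can
generate from $x_0$, including line search trial points. On $\mathcal X$,
$\nabla f$ is $L$-Lipschitz, $J$ is $\Gamma$-Lipschitz, and
\[
 \sup f-\inf f\le\kappa_f,\qquad \|\nabla f\|\le\kappa_g,\qquad
 \varphi\le\kappa_c,\qquad \|J\|\le\kappa_J,
\]
where all six constants are positive.
\end{ass}

Apart from the mention of trial points, this is the standing assumption of
\cite{OT}. It holds automatically if $X$ is compact and $f$ and $c$ are twice
continuously differentiable.

The problem may be infeasible, so we measure stationarity of the constraint
violation by
\begin{equation}\label{eq:psi}
 \psi(x)=\|v^C(x)\|,\qquad v^C(x)=\Pi_X\big(x-J^T(c-\bar c)\big)-x .
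\end{equation}
Let $U(x)=\{u:\|u\|\le1,\ x+u\in X\}$. For $y\in\bR^m$ and $g\in\bR^n$, define
\begin{equation}\label{eq:R}
 R(x,y,g)=\max_{u\in U(x)}\big\{-(g+J^Ty)^Tu\big\}+\sup_{s\in\cC}y^T(s-\bar c).
\end{equation}
Our first-order measure is $R(x,y):=R(x,y,\nabla f(x))$. Both terms in
\eqref{eq:R} are nonnegative. At a feasible point, $R(x,y)=0$ exactly when
$(x,y)$ is a KKT pair. If the second term is finite, then
\begin{equation}\label{eq:Rlip}
 |R(x,y,g)-R(x,y,g')|\le\|g-g'\|\quad\text{for all }g,g'.
\end{equation}
For $X=\bR^n$ and $\cC=\{0\}$ we recover the measures of \cite{OT}, namely
$\psi=\|J^Tc\|$ and $R=\|\nabla f+J^Ty\|$. An inequality $c_i\le0$ forces
$y_i\ge0$ and adds the complementarity term $y_i\max\{-c_i,0\}$ to $R$.

\subsection{Step computation}

Fix any $\omega>0$, $\gamma>0$ and $\epsilon_v\in(0,1]$. All three may be set to
one. Let
\[
 \Delta l(x,v)=\varphi(x)-\dist(c+Jv,\cC).
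\]
A normal direction at $x$ is any $v$ such that
\begin{equation}\label{eq:normal}
 x+v\in X,\qquad \|v\|\le\omega\psi(x),\qquad
 \Delta l(x,v)\ge\epsilon_v\max_{0\le t\le\min\{1,\omega\}}\Delta l(x,tv^C).
\end{equation}
The maximizing multiple of $v^C$ qualifies. A \emph{normal step} moves from $x$
to $x+\alpha v$, where $\alpha$ is the largest number in $\{1,\frac12,\dots\}$
with
\begin{equation}\label{eq:armijo}
 \varphi(x+\alpha v)\le\varphi(x)-\tfrac{\alpha}{2}\Delta l(x,v).
\end{equation}
The procedure $\Restore(x)$ takes normal steps from $x$ as long as
$\Psi>\epsilon_c$, and returns the final point. By default $\Psi=\psi$. Under
Assumption~\ref{ass:eb} below we also allow $\Psi=\varphi$.

Given a gradient estimate $g$ and a second stepsize $\beta\in(0,1]$, a
\emph{tangential step} moves from $x$ to $x+\beta u$. Here $u$ approximately
solves
\begin{equation}\label{eq:tang}
 \min_{u\in U(x)}\ g^Tu+\tfrac\beta2u^THu\quad\text{s.t.}\quad\bar c+Ju\in\cC
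\end{equation}
for a symmetric matrix $H$. The analysis uses only the following property of $u$
and of an accompanying multiplier $y$. Section~\ref{sec:inexact} shows that it
can always be achieved.

\begin{test}\label{tt}
The pair $(u,y)$ is accepted if $u\in U(x)$,
\[
 \dist(\bar c+Ju,\cC)\le\gamma\beta\qquad\text{and}\qquad
 g^Tu+R(x,y,g)\le\gamma\beta .
\]
\end{test}

\subsection{Gradient estimates and algorithm}

Let $G(x,b)$ denote a fresh estimate of $\nabla f(x)$ built from $b$ stochastic
gradients, for example their mean. It costs $b$ units.

\begin{ass}\label{ass:noise}
There is a nonincreasing function $b_*:(0,1]\to\{1,2,\dots\}$ such that
\[
 \bE\big[\|G(x,b)-\nabla f(x)\|\ \big|\ \text{past}\big]\le\varepsilon
\]
whenever $x\in\mathcal X$ and $b\ge b_*(\varepsilon)$ are determined by the past.
\end{ass}

The algorithm does not know $b_*$. Conditionally unbiased samples with variance
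at most $M$, as in \cite{OT}, give $b_*(\varepsilon)=\lceil M/\varepsilon^2\rceil$.
Heavier tails are covered as well.

\begin{lemma}\label{lem:moment}
Let $G(x,b)$ be the mean of $b$ samples which, given the past, are independent
and unbiased, with errors $e_1,\dots,e_b$. If $\bE\|e_j\|^p\le M$ for some
$p\in(1,2]$, then one can take
$b_*(\varepsilon)=\lceil(2M^{1/p}/\varepsilon)^q\rceil$. If the errors are only
uniformly integrable, uniformly in $x$ and the past, then
Assumption~\ref{ass:noise} still holds.
\end{lemma}
\begin{proof}
Symmetrization with independent random signs $s_j$ gives
\[
 \bE\Big\|\sum_je_j\Big\|\le2\,\bE\Big\|\sum_js_je_j\Big\|
 \le2\,\bE\Big(\sum_j\|e_j\|^2\Big)^{1/2}.
\]
In the first case, the right-hand side is at most
$2\,\bE(\sum_j\|e_j\|^p)^{1/p}\le2(bM)^{1/p}$. In the second, it is at most
$2t\sqrt b+2\sum_j\bE[\|e_j\|\mathbf 1_{\{\|e_j\|>t\}}]$ for every $t>0$.
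Divide by $b$, and in the second case choose first $t$ and then $b$ large.
\end{proof}

Given a budget $K$ and a failure probability $\delta\in(0,1)$, let $\ell$ be the
least power of two with
\[
 \ell\ge\max\{8,\log_2(4K/\delta)\}.
\]
We only consider budgets with $K\ge32\ell^2$. A \emph{reference gradient}
$\widehat G(x,r)$ is computed from $8\ell$ successive estimates $G(x,r)$. Around
each estimate, take the smallest closed ball that contains more than $4\ell$ of
them, and return a center whose ball has the least radius. This costs $8\ell r$
units.

The method consists of \emph{trials}, each with a target $\varepsilon$ and a
bound $P$ on the total length of its tangential steps. A trial draws a
\emph{working batch} of size $b$ once every $w$ tangential steps. In each round
it audits one random step, and splits the gradient error of that step into two
parts. The sum $S$ accumulates sampling error and controls $b$. The sum $S'$
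accumulates the error due to using an old gradient and controls $w$.

\begin{algorithm}[ht]
\caption{Trial with parameters $(\varepsilon,P)$}\label{alg:trial}
\begin{algorithmic}
\STATE Set $\zeta=\varepsilon/75$, $B=\zeta P$, $\beta=\min\{\eta/P,\ell^{-2}\}$,
 $A=P\ell^2$, $W=1/(\beta\ell^2)$, $r=\lfloor K/(64P\ell^4)\rfloor$.
\STATE Initialize $x\leftarrow\bar x_0$, $b\leftarrow1$, $w\leftarrow W$,
 $S\leftarrow0$, $S'\leftarrow0$.
\FOR{rounds $a=1,\dots,A$}
 \FOR{$i=0,\dots,W-1$}
  \STATE If $w$ divides $i$, set $z\leftarrow x$ and $g\leftarrow G(z,b)$.
  \STATE Compute $(u,y)$ passing Termination Test~\ref{tt}, and record $(x,y,z,g)$.
  \STATE Set $x\leftarrow\Restore(x+\beta u)$.
 \ENDFOR
 \STATE Choose $(x_a,y_a,z_a,g_a)$ uniformly among the $W$ records of this round.
 \STATE Compute $\hat g_a=\widehat G(x_a,r)$ and $\tilde g_a=\widehat G(z_a,r)$.
 \STATE If $R(x_a,y_a,\hat g_a)\le72\zeta$, return $(x_a,y_a)$ and report success.
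 \STATE Add $\min\{\|g_a-\tilde g_a\|,B\}-2\zeta$ to $S$.
  If $S>3B\ell$, set $b\leftarrow2b$, $S\leftarrow0$.
 \STATE Add $\min\{\|\tilde g_a-\hat g_a\|,B\}-4\zeta$ to $S'$.
  If $S'>3B\ell$, set $w\leftarrow\max\{1,w/2\}$, $S'\leftarrow0$.
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Audited Two-Stepsize SQP (ATSQP)}\label{alg:main}
\begin{algorithmic}
\STATE Input: $x_0\in X$, $K$, $\delta$, $\epsilon_c>0$, a first target
 $\epsilon_0\in(0,1]$, and a power of two $\eta\le1$.
\STATE Set $\bar x_0\leftarrow\Restore(x_0)$,
 $\mathcal L\leftarrow\{(\bar x_0,0)\}$ and $\varepsilon\leftarrow\epsilon_0$.
\STATE Let $P$ be the least power of two with $P\ge1/\epsilon_0$.
\WHILE{$64P\ell^4\le K$}
 \STATE Run Algorithm~\ref{alg:trial}. On success, add the returned pair to
  $\mathcal L$ and set $\varepsilon\leftarrow\varepsilon/2$.
 \STATE Set $P\leftarrow2P$.
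\ENDWHILE
\STATE Return a pair $(x,y)\in\mathcal L$ that minimizes
 $R\big(x,y,\widehat G(x,\lfloor K/(32\ell^2)\rfloor)\big)$.
\STATE \emph{Cut-off:} if the total cost of steps and working batches is about to
 exceed $K/2$, go directly to the return line. If $\mathcal L$ is not yet
 defined, return $(x_0,0)$.
\end{algorithmic}
\end{algorithm}

The numbers $A$ and $W$ are integer powers of two. A trial takes at most
$T:=AW$ tangential steps, and
\begin{equation}\label{eq:ident}
 T\beta=P,\qquad T\beta^2\le\eta,\qquad T\le P^2/\eta+P\ell^2,\qquad
 B\ell^2=\zeta A .
\end{equation}
Since $1\le P\le K/64$ and $P$ doubles each time, there are fewer than $\ell$
trials. Each spends at most $16A\ell r\le K/(4\ell)$ on reference gradients, and
the final selection spends at most $K/4$. Hence \emph{the total cost never
exceeds $K$}. Every pair in $\mathcal L$ satisfies $\Psi(x)\le\epsilon_c$.

\section{Convergence Analysis}\label{sec:conv}

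We first bound the effect of single steps, then analyze one trial, and then the
whole method.

\subsection{Local model and preliminary results}

\begin{lemma}\label{lem:cauchy}
Let $\kappa_v=\frac{\epsilon_v}{2}\min\{1,\omega,\kappa_J^{-2}\}$. Every normal
direction satisfies $\varphi\,\Delta l(x,v)\ge\kappa_v\psi^2$.
\end{lemma}
\begin{proof}
The variational inequality for the projection in \eqref{eq:psi}, tested at $x$,
gives $(c-\bar c)^TJv^C\le-\psi^2$. Let $t=\min\{1,\omega,\kappa_J^{-2}\}$ and
$d=\dist(c+tJv^C,\cC)$. Then
\[
 d^2\le\|c-\bar c+tJv^C\|^2\le\varphi^2-2t\psi^2+t^2\kappa_J^2\psi^2
 \le\varphi^2-t\psi^2 .
\]
Thus $\varphi(\varphi-d)\ge\frac12(\varphi^2-d^2)\ge\frac t2\psi^2$, and
\eqref{eq:normal} gives the claim.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $\alpha_{\min}=\min\{1,\kappa_v/(2\Gamma\omega^2\kappa_c)\}$,
$\kappa_1=\alpha_{\min}\kappa_v/2$, $\kappa_2=2\omega/\kappa_v$ and
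$\kappa_3=L\omega^2\kappa_c/\kappa_v$. Consider a normal step from $x$ to $x^+$
with $\psi(x)>0$, and put $\Delta\varphi=\varphi(x)-\varphi(x^+)$. Then
$\alpha\ge\alpha_{\min}$,
\begin{equation}\label{eq:nstep}
 \Delta\varphi\ge\kappa_1\frac{\psi^2}{\varphi}\qquad\text{and}\qquad
 \|x^+-x\|\le\kappa_2\frac{\varphi}{\psi}\,\Delta\varphi .
\end{equation}
If also $\tau\nabla f(x)^Tv\le\Delta l(x,v)$ for some $\tau>0$, then
\begin{equation}\label{eq:ntau}
 f(x^+)-f(x)\le(2/\tau+\kappa_3)\,\Delta\varphi .
\end{equation}
\end{lemma}
\begin{proof}
Note that $\psi>0$ implies $\varphi>0$. By Lemma~\ref{lem:cauchy},
$\|v\|^2\le\omega^2\psi^2\le\omega^2\kappa_c\Delta l/\kappa_v$. For
$\alpha\in(0,1]$, convexity of the distance function gives
\[
 \varphi(x+\alpha v)\le\varphi-\alpha\Delta l+\tfrac\Gamma2\alpha^2\|v\|^2 .
\]
So \eqref{eq:armijo} holds whenever
$\alpha\le\kappa_v/(\Gamma\omega^2\kappa_c)$, and the accepted stepsize is at
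least $\alpha_{\min}$. Both parts of \eqref{eq:nstep} now follow from
$\Delta\varphi\ge\frac\alpha2\Delta l\ge\frac\alpha2\kappa_v\psi^2/\varphi$ and
$\|x^+-x\|\le\alpha\omega\psi$. Finally,
\[
 f(x^+)-f(x)\le\frac{\alpha\Delta l}{\tau}+\frac L2\alpha^2\|v\|^2
 \le\Big(\frac1\tau+\frac{\kappa_3}{2}\Big)\alpha\Delta l,
\]
and $\alpha\Delta l\le2\Delta\varphi$.
\end{proof}

In particular, $\Restore$ terminates, and each step needs one Jacobian and a
bounded number of constraint values. The next lemma shows that gradient errors
matter only up to a truncation level.

\begin{lemma}\label{lem:tang}
Let $(u,y)$ pass Termination Test~\ref{tt}, and let $e=\|g-\nabla f(x)\|$. Then
\begin{equation}\label{eq:tphi}
 \varphi(x+\beta u)\le\varphi(x)+(\gamma+\Gamma)\beta^2 .
\end{equation}
Moreover, for all $t>0$ and $B\ge\max\{t,\kappa_g\}$,
\begin{equation}\label{eq:tf}
 f(x+\beta u)-f(x)\le\beta\big(2\min\{e,B\}-\min\{R(x,y),t\}\big)+(\gamma+L)\beta^2 .
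\end{equation}
\end{lemma}
\begin{proof}
Since $\bar c\in\cC$, convexity gives
$\dist(\bar c+\beta Ju,\cC)\le\beta\dist(\bar c+Ju,\cC)\le\gamma\beta^2$. The
point $c(x+\beta u)$ lies within $\varphi(x)+\Gamma\beta^2/2$ of
$\bar c+\beta Ju$. This proves \eqref{eq:tphi}.

Next, $f(x+\beta u)-f(x)\le\beta\nabla f^Tu+L\beta^2/2$. The test and
\eqref{eq:Rlip} give
\[
 \nabla f^Tu\le g^Tu+e\le-R(x,y,g)+\gamma\beta+e\le-R(x,y)+2e+\gamma\beta,
\]
which proves \eqref{eq:tf} if $e\le B$. If $e>B$, use
$\nabla f^Tu\le\kappa_g\le2B-t$ instead.
\end{proof}

Since $\varphi\ge0$, \eqref{eq:tphi} and \eqref{eq:ident} show that the normal
steps of any trial satisfy
\begin{equation}\label{eq:Phi}
 \sum\Delta\varphi\le\varphi(\bar x_0)+(\gamma+\Gamma)\eta .
\end{equation}
We also need two standard probabilistic facts.

\begin{lemma}\label{lem:mom}
Let Assumption~\ref{ass:noise} hold and let $r\ge b_*(\varepsilon)$. Given the
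past, $\|\widehat G(x,r)-\nabla f(x)\|\le12\varepsilon$ with probability at least
$1-e^{-\ell}$.
\end{lemma}
\begin{proof}
Call an estimate good if its error is at most $4\varepsilon$. By Markov's
inequality, each estimate is good with conditional probability at least $3/4$.
By the Azuma--Hoeffding inequality, more than $4\ell$ are good, except with
probability $\exp(-2(2\ell)^2/(8\ell))=e^{-\ell}$. In that case the ball around a
good estimate has radius at most $8\varepsilon$, and so does the selected ball.
The selected ball holds a majority of the estimates, so it contains a good one.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Y_a\in[0,B]$ be adapted to a filtration $(\mathcal H_a)$, and let
$\mu_a=\bE[Y_a\mid\mathcal H_{a-1}]$. Each of the following holds with
probability at least $1-e^{-\ell}$, simultaneously for all $t$:
\[
 \text{\rm(a)}\ \ \sum_{a\le t}Y_a\le2\sum_{a\le t}\mu_a+B\ell,\qquad
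 \text{\rm(b)}\ \ \sum_{a\le t}\mu_a\le2\sum_{a\le t}Y_a+2B\ell .
\]
\end{lemma}
\begin{proof}
For $s\in[0,1]$ we have $e^s\le1+2s$ and $e^{-s}\le1-s/2$. Hence
$\exp(\sum_{a\le t}(Y_a-2\mu_a)/B)$ and $\exp(\sum_{a\le t}(\mu_a/2-Y_a)/B)$ are
nonnegative supermartingales that start at one. By Ville's maximal inequality,
each ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
\end{proof}

\subsection{The audit and a general complexity bound}

Let $\Lambda,V>0$. We call a trial \emph{$(\Lambda,V)$-bounded} if the changes of
$f$ over its normal steps sum to at most $\Lambda$, and the lengths of these
steps sum to at most $V$. Define
\begin{equation}\label{eq:D}
 D=1+\kappa_g+\kappa_f+\Lambda+(\gamma+L)\eta .
\end{equation}
Part (i) of the next lemma says that the audit does not ask for many more
samples than are needed. Part (iii) says that it asks for enough.

\begin{lemma}\label{lem:trial}
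Let Assumption~\ref{ass:noise} hold and fix $\Lambda,V>0$. Condition on the
history at the start of a trial. Suppose that $W\le K$, and let $b^*$ be an
integer with $b_*(\zeta/12)\le b^*\le K$. Outside an event of probability at most
$3e^{-\ell}$, the following is true. If the trial is $(\Lambda,V)$-bounded and all
its reference gradients have error at most $\zeta$, then
\begin{enumerate}
\item[(i)] its working batches cost at most
 $2b^*\min\{T,\ A+2L(P+\ell V)/\zeta\}$;
\item[(ii)] any returned pair satisfies $R(x,y)\le73\zeta$;
\item[(iii)] the trial succeeds if $B\ge D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cF_{a-1}$ be the history before round $a$. Let $\cG_a$ be the history just
before the random record of round $a$ is chosen. Write $b_a$ and $w_a$ for the
values of $b$ and $w$ used in that round; both are $\cF_{a-1}$-measurable. Define
\[
 E_a=\min\{\|g_a-\nabla f(z_a)\|,B\},\qquad
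 E_a'=\min\{\|\nabla f(z_a)-\nabla f(x_a)\|,B\}.
\]
Rounds that are not executed contribute zero to all sums. We apply
Lemma~\ref{lem:conc} at most three times, and the exceptional event is the union
of the corresponding failure events. We never condition on the boundedness of
the trial or on the accuracy of the references. These two hypotheses are used
only pathwise. Accuracy of the references implies that
\begin{equation}\label{eq:obs}
 \big|\min\{\|g_a-\tilde g_a\|,B\}-E_a\big|\le\zeta,\qquad
 \big|\min\{\|\tilde g_a-\hat g_a\|,B\}-E_a'\big|\le2\zeta .
\end{equation}

\emph{The batch size.} Round $a$ draws $W/w_a$ batches, and each appears in
exactly $w_a$ records. So $g_a$ is a uniformly chosen one of these batches, and
$\bE[E_a\mid\cF_{a-1}]\le\zeta/12$ if $b_a\ge b^*$. Lemma~\ref{lem:conc}(a),
applied to $E_a\mathbf 1_{\{b_a\ge b^*\}}$, gives
\[
 \sum_{a\le t:\ b_a\ge b^*}(E_a-\zeta)\le B\ell\quad\text{for all }t.
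\]
When $b\ge b^*$ holds for the first time, $S=0$. By \eqref{eq:obs}, each
increment of $S$ is at most $E_a-\zeta$. So $S\le B\ell$ from then on, and $b$ is
not doubled again. Therefore $b<2b^*$ throughout.

\emph{The number of batches.} Let $V_a$ be the total length of the normal steps
in round $a$. In each record, $\|x-z\|$ is at most $w_a\beta$ plus the length of
the normal steps taken while that batch is in use. Averaging over the records
gives
\[
 \bE[E_a'\mid\cG_a]\le Lw_a(\beta+V_a/W).
\]
Let $w^*=\min\{\zeta/(L\beta),\ WB\ell/(LV)\}$. If $w_a\le w^*$, the right-hand
side is at most $\zeta+B\ell V_a/V$. Apply Lemma~\ref{lem:conc}(a) to
$E_a'\mathbf 1_{\{w_a\le w^*\}}$ with $\mathcal H_{a-1}=\cG_a$. Since
$\sum_aV_a\le V$, we obtain
\[
 \sum_{a\le t:\ w_a\le w^*}(E_a'-2\zeta)\le3B\ell\quad\text{for all }t.
\]
When $w\le w^*$ holds for the first time, $S'=0$. By \eqref{eq:obs}, each
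increment of $S'$ is at most $E_a'-2\zeta$, so $w$ is not halved again. Therefore
$w\ge\min\{W,w^*/2\}$ throughout. By \eqref{eq:ident}, the number of batches is
at most
\[
 \frac TW+\frac{2T}{w^*}\le A+\frac{2LP}{\zeta}+\frac{2ALV}{B\ell}
 =A+\frac{2L(P+\ell V)}{\zeta}.
\]
It is also at most $T$. This proves (i). Part (ii) follows from \eqref{eq:Rlip}.

\emph{Success.} Suppose that $B\ge D$ and that the trial fails. Then all $A$
rounds are executed, and $R(x_a,y_a)>71\zeta$ for every $a$.

The sum $S$ is reset at most $\log_2(2b^*)\le\ell-1$ times. Once $w=1$, we have
$z_a=x_a$ and the increments of $S'$ are negative. So $S'$ is reset at most
$\log_2W\le\ell-1$ times. A reset discards at most $3B\ell+B\le4B\ell$, and the
final value of either sum is at most $3B\ell$. Hence the increments of either sum
add up to at most $4B\ell^2=4\zeta A$. By \eqref{eq:obs}, these increments are at
least $E_a-3\zeta$ and $E_a'-6\zeta$, respectively. Thus
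\begin{equation}\label{eq:sums}
 \sum_aE_a\le7\zeta A,\qquad\sum_aE_a'\le10\zeta A .
\end{equation}

Assign to each record $(x,y,z,g)$ the number
\[
 Z=71\zeta-\min\{R(x,y),71\zeta\}+2\min\{\|g-\nabla f(x)\|,B\}.
\]
It lies in $[0,3B]$, because $71\zeta\le1\le B$. Let $Z_a$ be its value at the
audited record of round $a$, and let $\bar Z_a=\bE[Z_a\mid\cG_a]$ be its average
over the round. Since $R(x_a,y_a)>71\zeta$, we have $Z_a\le2(E_a+E_a')$. So
\eqref{eq:sums} gives $\sum_aZ_a\le34\zeta A$. By Lemma~\ref{lem:conc}(b) and
$\ell\ge8$,
\[
 \sum_a\bar Z_a\le68\zeta A+6B\ell\le69\zeta A .
\]
Now sum \eqref{eq:tf} with $t=71\zeta$ over all $T$ tangential steps, and add the
changes of $f$ over the normal steps. Using \eqref{eq:ident}, we find
\[
 -\kappa_f\le\beta W\sum_a\bar Z_a-71\zeta P+(\gamma+L)\eta+\Lambda
 \le-2B+(\gamma+L)\eta+\Lambda .
\]
Hence $2B<D$, which contradicts $B\ge D$. This proves (iii).
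\end{proof}

Averaging errors of size up to $B$ to accuracy $\zeta$ would in general take about
$(B/\zeta)^2$ audits. The errors here are nonnegative, and their mean is needed
only up to a constant factor, so $A=\ell^2B/\zeta$ audits suffice. For this reason
the audit enters the following theorem only through a lower-order term.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and \ref{ass:noise} hold. Fix
$\epsilon_L\in\{\epsilon_0,\epsilon_0/2,\dots\}$ and $\Lambda,V,N>0$. Let
$b^*=b_*(\epsilon_L/900)$, and let $D$ be given by \eqref{eq:D}. Call a trial
\emph{relevant} if $\varepsilon\ge\epsilon_L$ and $P\le\bar P:=150D/\epsilon_L$.
Let $\mathcal E$ be the event that, with the cut-off disabled, every relevant
trial is $(\Lambda,V)$-bounded, and $\Restore(x_0)$ and the relevant trials
together take at most $N$ normal steps. Suppose that
\begin{equation}\label{eq:K}
 K\ge2\cdot10^5\left[N+\frac{D^2}{\eta\epsilon_L^2}
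 +b^*\min\Big\{\frac{D^2}{\eta\epsilon_L^2},\
 \frac{LD}{\epsilon_L^2}+\frac{\ell^2LV}{\epsilon_L}\Big\}
 +b^*\frac{\ell^4D}{\epsilon_L}\right].
\end{equation}
Then, on $\mathcal E$ and outside an event of probability at most $\delta$, the
output of Algorithm~\ref{alg:main} satisfies
\[
 \Psi(x)\le\epsilon_c\qquad\text{and}\qquad R(x,y)\le\epsilon_L .
\]
\end{theorem}
\begin{proof}
Consider first the loop with the cut-off disabled. By \eqref{eq:K},
$K\ge64\bar P\ell^4b^*$. So the loop condition holds whenever $P\le\bar P$, and
relevant trials have $r\ge b^*$. They also have $\epsilon_L/900\le\zeta/12$ and,
by \eqref{eq:ident} and \eqref{eq:K}, $W\le T\le K$. Thus Lemma~\ref{lem:trial}
applies to them. In addition, $\lfloor K/(32\ell^2)\rfloor\ge b^*$.

By Lemma~\ref{lem:mom}, each reference gradient of a relevant trial has error at
most $\epsilon_L/75\le\zeta$, except with conditional probability $e^{-\ell}$.
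The bound $\epsilon_L/75$ holds in the same sense for each reference gradient in
the final selection of the actual run. There are at most $K$ such references and
at most $K$ trials. We discard these failure events and those of
Lemma~\ref{lem:trial}. Their total probability is at most
$4Ke^{-\ell}\le\delta$. Assume from now on that $\mathcal E$ occurs.

We claim that $B<2D$ in every trial with $\varepsilon\ge\epsilon_L$. This holds
in the first trial, where $B<2/75$. If it holds in some trial with
$\varepsilon\ge\epsilon_L$, then $P=75B/\varepsilon\le\bar P$, so that trial is
relevant. A success leaves $B$ unchanged. A failure doubles $B$, but by
Lemma~\ref{lem:trial}(iii) it requires $B<D$. The claim follows by induction.

So the loop continues as long as $\varepsilon\ge\epsilon_L$, and all these trials
are relevant. Since $P$ keeps doubling, one of them succeeds with
$\varepsilon=\epsilon_L$. By Lemma~\ref{lem:trial}(ii), it adds to $\mathcal L$ a
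pair with $R\le73\epsilon_L/75$.

Up to this moment there are fewer than $\ell$ trials, and they satisfy
$\sum P\le2\bar P$ and $\sum P^2\le2\bar P^2$. By \eqref{eq:ident} and
Lemma~\ref{lem:trial}(i), the steps and working batches have cost at most
\[
 N+\frac{2\bar P^2}{\eta}+2\bar P\ell^2
 +2b^*\left(2\bar P\ell^2+\min\Big\{\frac{2\bar P^2}{\eta},\
 \frac{150L(2\bar P+\ell^2V)}{\epsilon_L}\Big\}\right).
\]
This is at most $9\cdot10^4$ times the bracket in \eqref{eq:K}, hence at most
$K/2$. So the cut-off has not intervened, and the actual run lists the same pair.
By \eqref{eq:Rlip}, the final selection increases $R$ by at most
$2\epsilon_L/75$ relative to this pair. Every listed pair has
$\Psi\le\epsilon_c$, which completes the proof.
\end{proof}

It remains to bound $\Lambda$, $V$ and $N$. For the rest of this section, let
Assumption~\ref{ass:noise} hold with
\begin{equation}\label{eq:q}
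 b_*(\varepsilon)\le\kappa_b\,\varepsilon^{-q}\qquad
 \text{for some unknown }\kappa_b>0\text{ and }q\ge2,
\end{equation}
as in Lemma~\ref{lem:moment}, and let $\epsilon_c,\epsilon_L\in(0,\frac12]$.
Unless stated otherwise, the inputs take the default values
\[
 \Psi=\psi,\qquad\eta=1,\qquad\epsilon_0=\epsilon_L,\qquad\delta=1/K .
\]
We say that ATSQP \emph{has complexity $\cO(\cK)$} if there is a constant $C$
such that, for every $K\ge C\cK$, the output satisfies $\Psi(x)\le\epsilon_c$ on
every run and $R(x,y)\le\epsilon_L$ with probability at least $1-1/K$. Constants
may depend on those of Assumptions~\ref{ass:smooth} and \ref{ass:eb} and on
$\kappa_b,q,\omega,\gamma,\epsilon_v$. They do not depend on the tolerances or on
$\taum$.

We use three observations repeatedly. First, one can always take
$\Lambda=\kappa_gV$. Second, there are at most
$1+\log_2(150D\epsilon_0/\epsilon_L)$ relevant trials. Third, $\ell=\cO(\log K)$.
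So if $\cK\ge1$ and $s\in(0,1)$ is fixed, a term $\cO(\ell^4\cK^s)$ is below any
prescribed fraction of $K$ for all $K\ge C\cK$, once $C$ is large. We call such
terms \emph{negligible}.

\subsection{Case I: a merit parameter bound, without constraint qualifications}

\begin{ass}\label{ass:tau}
There is $\taum\in(0,1]$ such that $\taum\nabla f(x)^Tv\le\Delta l(x,v)$ at every
normal step.
\end{ass}

For equality constraints and $H_k=I$, the merit parameter condition of
\cite[\S3.1]{OT} reduces to $\taum\nabla f^Tv\le(1-\sigma)\Delta l$ with
$\sigma\in(0,1)$. Assumption~\ref{ass:tau} is that inequality without the margin
$\sigma$. As in \cite{OT}, it is imposed along the iterates of the method being
analyzed.

\begin{corollary}\label{cor:I}
Under Assumption~\ref{ass:tau}, ATSQP has complexity
\[
 \cO\big(\epsilon_c^{-2}\log(2/\taum)+\taum^{-2}\epsilon_L^{-2-q}\big).
\]
If $\epsilon_c=\epsilon_L=\epsilon$, it also has complexity
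$\cO\big((\taum^{-1}+\log^2(1/\epsilon))\,\epsilon^{-2-q}\big)$.
\end{corollary}
\begin{proof}
Normal steps are taken only where $\psi>\epsilon_c$. By \eqref{eq:nstep}, each
has $\Delta\varphi\ge\kappa_1\epsilon_c^2/\kappa_c$ and length at most
$\kappa_2\kappa_c\Delta\varphi/\epsilon_c$. The total decrease of $\varphi$ is
at most $\kappa_c$ in $\Restore(x_0)$, and is $\cO(1)$ in each trial by
\eqref{eq:Phi}. So on every run, and without Assumption~\ref{ass:tau}, we may take
\begin{equation}\label{eq:VN}
 V=\cO(\epsilon_c^{-1}),\qquad
 N=\cO\big(\epsilon_c^{-2}\log(2D\epsilon_0/\epsilon_L)\big).
\end{equation}
By \eqref{eq:ntau} and \eqref{eq:Phi}, we may take $\Lambda=\cO(\taum^{-1})$, so
$D=\cO(\taum^{-1})$. With these choices $\mathcal E$ always occurs. Use the first
entry of the minimum in \eqref{eq:K}. The first three terms are then of the
stated order. The last is negligible, because
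\[
 \taum^{-1}\epsilon_L^{-1-q}\le\big(\taum^{-2}\epsilon_L^{-2-q}\big)^{(1+q)/(2+q)}.
\]
So Theorem~\ref{thm:main} applies. Since $N\le K/2$, the call $\Restore(x_0)$
always finishes, and the infeasibility guarantee holds on every run.

For the second claim, take the smaller of this $\Lambda$ and $\kappa_gV$. Then
$D=\cO(\min\{\taum^{-1},\epsilon^{-1}\})$. Use the second entry of the minimum.
The terms $N$, $D^2/\epsilon^2$ and $b^*LD/\epsilon^2$ are
$\cO(\taum^{-1}\epsilon^{-2-q})$. The last term of \eqref{eq:K} is
$\cO(\ell^4\taum^{-1/2}\epsilon^{-3/2-q})$, which is negligible. The remaining
term is $\cO(\epsilon^{-2-q}\log^2K)$. Since $K/\log^2K$ is eventually
increasing, this is below any prescribed fraction of $K$ for all
$K\ge C\epsilon^{-2-q}\log^2(1/\epsilon)$, once $C$ is large.
\end{proof}

For equality constraints, $\min_y\|\nabla f+J^Ty\|\le\kappa_g$ everywhere. The
output therefore also satisfies
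$\bE\min_y\|\nabla f+J^Ty\|^2\le\epsilon_L^2+\kappa_g^2/K$. So for $q=2$ we
recover mean-square guarantees of the same orders in $\epsilon_c$ and
$\epsilon_L$ as in \cite{OT}. If Assumption~\ref{ass:tau} holds only on some
event, Theorem~\ref{thm:main} gives the conclusion on that event, up to
probability $1/K$. The tolerances can be removed from the inputs as well.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:tau} hold, and set $\epsilon_0=1$ and
$\epsilon_c=K^{-1/2}\log K$. There is a constant $C'$, which depends on $\taum$,
such that for all sufficiently large $K$ the output satisfies
$\psi(x)\le K^{-1/2}\log K$ on every run and $R(x,y)\le C'K^{-1/(2+q)}$ with
probability at least $1-1/K$.
\end{corollary}
\begin{proof}
Let $\epsilon_L$ be the largest power of two not exceeding $C'K^{-1/(2+q)}$. By
\eqref{eq:VN}, $N=\cO(K/\log K)$. As in the previous proof, the other terms of
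\eqref{eq:K} are $\cO(\taum^{-2}\epsilon_L^{-2-q})$ or negligible. So
\eqref{eq:K} holds when $C'$ and then $K$ are large enough.
\end{proof}

\subsection{Case II: LICQ or an error bound}

\begin{ass}\label{ass:eb}
There are $\sigma_J>0$ and $\theta\ge1$ such that
$\psi(x)\ge\sigma_J\varphi(x)^\theta$ at every iterate.
\end{ass}

The LICQ assumption of \cite{OT} gives this with $\theta=1$. For equality
constraints and $X=\bR^n$, it is the error bound of \cite{LMX}.

\begin{corollary}\label{cor:II}
Let Assumption~\ref{ass:eb} hold.
\begin{enumerate}
\item[(i)] If $\theta=1$, then for either choice of $\Psi$, ATSQP has complexity
 $\cO(\log^2(1/\epsilon_c)+\epsilon_L^{-2-q})$.
\item[(ii)] Let $\epsilon_c=\epsilon_L=\epsilon$, $\Psi=\varphi$ and
 $\eta\in(\epsilon/2,\epsilon]$. For every $\theta\ge1$, ATSQP has complexity
 $\cO(\epsilon^{-\max\{q+2,\,q+\theta,\,2\theta-1\}})$.
\end{enumerate}
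\end{corollary}
\begin{proof}
All bounds on $\Lambda$, $V$ and $N$ below hold on every run.

(i) Here $\varphi/\psi\le1/\sigma_J$. By \eqref{eq:nstep} and \eqref{eq:Phi}, we
may take $V,\Lambda,D=\cO(1)$. Each normal step multiplies $\varphi$ by at most
$1-\kappa_1\sigma_J^2$, and $\psi\le\kappa_J\varphi$. So each call of $\Restore$
takes $\cO(\log(1/\epsilon_c))$ steps. By \eqref{eq:ident},
\[
 N=\cO\big((\epsilon_L^{-2}+\ell^2\epsilon_L^{-1})\log(1/\epsilon_c)\big).
\]
Let $\cK$ be the claimed bound. Since $q\ge2$, we have
$\epsilon_L^{-2}\log(1/\epsilon_c)\le\cK$ and
$\epsilon_L^{-1}\log(1/\epsilon_c)\le\cK^{3/4}$. So $N$ is $\cO(\cK)$ plus a
negligible term. The other terms of \eqref{eq:K} are handled as in the first part
of Corollary~\ref{cor:I}.

(ii) Since $\varphi(\bar x_0)\le\epsilon$, the right-hand side of \eqref{eq:Phi}
is $\cO(\epsilon)$. Normal steps are taken only where $\varphi>\epsilon$. There
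$\varphi/\psi\le\sigma_J^{-1}\epsilon^{1-\theta}$ and
$\Delta\varphi\ge\kappa_1\sigma_J^2\epsilon^{2\theta-1}$. So we may take
$V,\Lambda=\cO(\epsilon^{2-\theta})$, and then $D=\cO(1+\epsilon^{2-\theta})$.
There are $\cO(\log(1/\epsilon))$ relevant trials, which gives
\[
 N=\cO\big(\epsilon^{1-2\theta}(1+\epsilon\log(1/\epsilon))\big)
 =\cO(\epsilon^{1-2\theta}).
\]
Further, $D^2/(\eta\epsilon^2)=\cO(\epsilon^{-\max\{3,2\theta-1\}})$ and
$b^*LD/\epsilon^2=\cO(\epsilon^{-q-\max\{2,\theta\}})$. The terms containing
$\ell$ are $\cO(\ell^4\epsilon^{1-q-\max\{2,\theta\}})$, which is negligible.
\end{proof}

Part (ii) does not use the value of $\theta$. For $q=2$, $X=\bR^n$ and equality
constraints, it removes the logarithmic factors from the bound
$\widetilde\cO(\epsilon^{-\max\{4,2\theta\}})$ of \cite{LMX}, and lowers the
exponent for every $\theta>2$. Their method does, however, avoid subproblem
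solves.

\subsection{Case III: no merit parameter bound and no constraint qualification}

In this case \cite{OT} bounds only the infeasibility measure.

\begin{corollary}\label{cor:III}
Under Assumptions~\ref{ass:smooth} and \ref{ass:noise} with \eqref{eq:q} alone,
ATSQP has complexity
\[
 \cO\Big(\epsilon_c^{-1}\epsilon_L^{-2-q}
 +\epsilon_c^{-2}\big(\epsilon_L^{-2}+\log(1/\epsilon_c)\big)\Big).
\]
For $\epsilon_c=\epsilon_L=\epsilon$ this is $\cO(\epsilon^{-3-q})$.
\end{corollary}
\begin{proof}
Use \eqref{eq:VN} and $\Lambda=\kappa_gV$, so that $D=\cO(\epsilon_c^{-1})$. Take
the second entry of the minimum in \eqref{eq:K}. The terms without $\ell$ are of
the order of the claimed bound $\cK$. The others are
$\cO(\ell^4\epsilon_c^{-1}\epsilon_L^{-1-q})$. With $s=(1+q)/(2+q)$,
\[
 \epsilon_c^{-1}\epsilon_L^{-1-q}
 =\big(\epsilon_c^{-1}\epsilon_L^{-2-q}\big)^{s}\big(\epsilon_c^{-2}\big)^{(1-s)/2}
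 \le\cK^{(1+s)/2},
\]
so they are negligible.
\end{proof}

A sufficient budget need not be known in any of the three cases. Run the method
with budgets $K=2^j$ in turn, and let $2^{j_0}$ be the first one above the
relevant threshold $C\cK$. The runs up to that one cost less than $2^{j_0+1}$ in
total. By a union bound, that output and all later ones meet both tolerances with
probability at least $1-2^{1-j_0}$.

\section{Inexact Solution of the Tangential Subproblem}\label{sec:inexact}

The preceding results already allow inexact steps. We now show that Termination
Test~\ref{tt} can be passed after finitely many inner iterations, whatever the
rank of $J$. Let $H$ be any symmetric matrix with $\|H\|\le\gamma/4$. It may be
indefinite and may depend on $g$. We replace \eqref{eq:tang} by the minimization
over $U(x)$ of
\[
 Q(u)=g^Tu+\frac\beta2u^THu+\frac1{2\rho}\dist(\bar c+Ju,\cC)^2,\qquad
 \rho=\frac{\gamma^2\beta^2}{2\|g\|+\gamma}.
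\]
Put $y(u)=\big(\bar c+Ju-\Pi_\cC(\bar c+Ju)\big)/\rho$. Then
$\nabla Q(u)=g+\beta Hu+J^Ty(u)$, and $\nabla Q$ is Lipschitz with the computable
constant $L_Q=\gamma+\|J\|^2/\rho$.

\begin{lemma}\label{lem:sub}
Let $u\in U(x)$ satisfy $Q(u)\le0$ and
$\max_{u'\in U(x)}\nabla Q(u)^T(u-u')\le\gamma\beta/2$. Then $(u,y(u))$ passes
Termination Test~\ref{tt}.
\end{lemma}
\begin{proof}
From $Q(u)\le0$ we get
$\dist(\bar c+Ju,\cC)^2\le\rho(2\|g\|+\gamma)=\gamma^2\beta^2$. Let $y=y(u)$ and
$s_0=\Pi_\cC(\bar c+Ju)$. The vector $y$ is normal to $\cC$ at $s_0$, so
\[
 \sup_{s\in\cC}y^T(s-\bar c)=y^T(s_0-\bar c)=y^TJu-\rho\|y\|^2 .
\]
Consequently,
\[
 g^Tu+R(x,y,g)\le\max_{u'\in U(x)}(g+J^Ty)^T(u-u')
 \le\frac{\gamma\beta}{2}+2\beta\|H\|\le\gamma\beta .\qedhere
\]
\end{proof}

\begin{theorem}
Let $u^0=0$ and $u^{j+1}=\Pi_{U(x)}(u^j-\nabla Q(u^j)/L_Q)$. Then
$(u^j,y(u^j))$ passes Termination Test~\ref{tt} for some
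$j\le t:=\lceil128L_Q(\|g\|+\gamma)/(\gamma\beta)^2\rceil$.
\end{theorem}
\begin{proof}
Write $d^j=u^{j+1}-u^j$. The projection inequality states that
\[
 (\nabla Q(u^j)+L_Qd^j)^T(u^{j+1}-u')\le0\quad\text{for all }u'\in U(x).
\]
Taking $u'=u^j$ gives $Q(u^{j+1})\le Q(u^j)-\frac{L_Q}{2}\|d^j\|^2$. In
particular, $Q(u^j)\le Q(0)=0$ for all $j$. Since $U(x)$ has diameter at most
two, the same inequality gives
\[
 \nabla Q(u^{j+1})^T(u^{j+1}-u')\le4L_Q\|d^j\|\quad\text{for all }u'\in U(x).
\]
On $U(x)$ we have $Q\ge-(\|g\|+\gamma)$. So some $j<t$ satisfies
$\|d^j\|^2\le2(\|g\|+\gamma)/(L_Qt)$, and hence $4L_Q\|d^j\|\le\gamma\beta/2$.
Lemma~\ref{lem:sub} then applies to $u^{j+1}$.
\end{proof}

This iteration count is crude, and any faster solver may be used with the same
test. The count involves $J$ only through $\|J\|$. Thus the lower bound on the
nonzero singular values used in \cite[\S4]{OT} is not needed here.

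\section{Conclusion}\label{sec:concl}

We have shown that the $\cO(\epsilon_c^{-2}+\epsilon_L^{-4})$ bound of O'Neill and
Tang holds for general constraints and can be attained with no knowledge of the
problem. It is the case $p=2$ of a family of bounds that one method attains for
all tail indices at once. The same method reaches both tolerances when the merit
parameter has no positive lower bound.

The exponent of $\epsilon_L$ in Corollaries~\ref{cor:I} and \ref{cor:II}(i)
agrees with the known lower bounds for unconstrained problems. We have not proved
lower bounds for Case III, for $\theta>2$, or for the dependence on $\taum$. As
in \cite{OT}, the work inside subproblems is not counted, and without a
constraint qualification the multipliers may be large. Our absolute constants
are chosen for ease of proof, and we report no numerical experiments. Finding a
practical single-loop form of the audit, and extending it to stochastic
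constraints, are left for future work.

\end{document}
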